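# On Spurious Local Maxima of Analytic Classifiers and Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certain Bayesian network classifiers can be trained discriminatively without meeting non-global local maxima, because they are reparameterized logistic regression models. We prove a converse that is not tied to Bayesian networks. Consider a classifier that is analytic in its parameters, has free class priors or intercepts, and models every class by the same family. Either it lies in a logistic regression model and contains an open subset of that model, or for some sample its conditional likelihood has a non-global local maximum that survives perturbation of the data. In the first case, non-global local maxima can occur only where the Jacobian of the parameterization drops rank. This holds for any input space and any number of classes. The key step, which uses Ax's theorem on exponentials, is that a non-global stationary point at a full-rank parameter forces a non-global local maximum for some sample. The analogous statements for squared loss are false. As a consequence, the generative classifier built from a nondegenerate analytic $k$-parameter family, with at least $k+2$ classes, is free of non-global local maxima for all samples if and only if the family is an exponential family with $k$ statistics. The bound $k+2$ is sharp.

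**Keywords:** discriminative learning, generative classifiers, logistic regression, local maxima, exponential families

## 1. Introduction

A generative classifier can be fitted by maximizing the conditional likelihood of the class given the features. This requires numerical search, so one would like to know that every local maximum is global. The standard way to show this is to rewrite the classifier as a logistic regression model. Roos et al. (2005), following Wettig et al. (2003), did so for all Bayesian networks whose canonical graph is perfect. They also presented a network with non-global local maxima, and inferred that it cannot be a logistic regression model.

We ask the reverse question: can a classifier be free of non-global local maxima for any *other* reason? Under squared loss there is another reason. Reduced-rank regression is a curved model with many saddle points, yet all of its local optima are global (Baldi and Hornik, 1989). We show that nothing of this kind happens under logarithmic loss, for analytic classifiers with free intercepts that treat all classes alike.

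Section 2 defines these *symmetric analytic classifiers*. They include Bayesian network classifiers, generative classifiers based on mixtures or hidden Markov models, and softmax networks with analytic activations. We call a non-global local maximum a *trap* if it occurs at a *regular* parameter, one where the Jacobian has maximal rank. Almost every parameter is regular.

Section 3 associates with each classifier the smallest logistic regression model containing it, when there is one. If the two have the same dimension, we call the classifier *locally logistic*. Such a classifier has no traps.

Section 4 contains our main results. Theorem 1 says that if an analytic classifier with free intercepts has no traps, then all its regular stationary points are global maxima. From this we derive Theorem 2 and Corollary 1: *a symmetric analytic classifier has no traps if and only if it is locally logistic.* A $d$-dimensional classifier that fails the condition has a trap on a sample with at most $d+1$ distinct inputs, whose empirical conditional distribution can be arbitrarily close to the model. Theorem 3 deduces a characterization of exponential families. Section 5 examines the hypotheses. In particular, symmetry can be dropped for two classes if an offset is allowed (Theorem 4), but not for three.

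The closest general results that we know of concern squared loss. Demidenko (2000) showed that intrinsically nonlinear regressions, under a growth condition, have several local minima with positive probability. Ding et al. (2019) constructed bad local minima for a broad class of neural networks. For expressive conic models that cannot fit all labels, Christof (2021) proved an alternative: some labels give infinitely many best approximations, or some give spurious minima or basins. Trager et al. (2020) separated the critical points caused by a model's geometry from those caused by its parameterization, and gave convex losses for which bottleneck linear networks have bad minima. For categorical responses, Sablica et al. (2026) showed that concavity singles out the logit within one class of link models. Our contribution is an exact criterion for logarithmic loss that assumes no particular architecture or link, and that starts from the absence of local maxima, a weaker property than concavity.

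## 2. Analytic Classifiers

### 2.1. Preliminaries and Notation

Let the input $x$ range over an arbitrary set $\mathcal X$, and the class $y$ over $\{1,\dots,K\}$ with $K\ge2$. We consider conditional models

$$P(y\mid x,\theta)=\frac{\exp(b_y+s_y(x,\omega))}{\sum_{y'}\exp(b_{y'}+s_{y'}(x,\omega))},\qquad \theta=(b,\omega). \tag{1}$$

**Definition 1.** Model (1) is an *analytic classifier* if the intercept vector $b$ ranges over all of $\mathbb R^K$, the parameter $\omega$ ranges over a connected open subset of a Euclidean space, and each $s_y(x,\cdot)$ is real analytic. It is *symmetric* if, in addition, $\omega=(\psi,\alpha_1,\dots,\alpha_K)$ ranges over a product $\Psi\times\mathcal A^K$ and

$$s_y(x,\omega)=f(x,\psi,\alpha_y)$$

for a single function $f$. The shared parameter $\psi$ may be absent.

Free intercepts are thus part of the definition. Identifiability is not required.

**Example 1.** The following are symmetric analytic classifiers.

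(a) A generative classifier $P(x,y)=\pi_y\,q(x\mid\psi,\alpha_y)$ with free class probabilities $\pi_y\propto e^{b_y}$, where $q$ is positive and analytic in its parameters. Take $f=\ln q$. Hidden variables and missing features may have been summed out of $q$.

(b) A fully observed Bayesian network classifier with any structure and positive parameters. Write the table of the class node as proportional to $\exp(b_y+\gamma_{y,\mathbf{pa}})$. Let $\alpha_y$ consist of $\gamma_{y,\cdot}$ and the tables of the children of the class node for class value $y$.

(c) A softmax network with analytic activations. Here $f=\langle\alpha_y,h_\psi(x)\rangle$, where $h_\psi$ is the last hidden layer. ◇

### 2.2. Discriminative Parameter Learning

A *design* is a finite nonempty set $S\subseteq\mathcal X$. A *table* on $S$ is a real matrix with rows indexed by $x\in S$ and columns by the classes. A *count table* is a nonnegative table with positive row sums, and a *sample on $S$* is an integer count table. The conditional log-likelihood is

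$$CLL(n;\theta):=\sum_{x\in S}\sum_y n_{xy}\ln P(y\mid x,\theta).$$

It is a concave function of the vector of log-odds

$$\eta_S(\theta):=\Big(\ln\frac{P(y\mid x,\theta)}{P(K\mid x,\theta)}\Big)_{x\in S,\;y<K}.$$

Let $d_S$ be the largest rank of the Jacobian of $\eta_S$, and call $d:=\max_S d_S$ the *dimension* of the classifier. A parameter is *regular* (on $S$) if the rank there is $d_S$. By analyticity, the regular parameters form an open set whose complement has measure zero.

**Definition 2.** A local maximum of $CLL(n;\cdot)$ is *spurious* if some other parameter has a larger value. A *trap* is a spurious local maximum at a regular parameter. A trap is *stable* if the Hessian there has rank $d_S$.

Near a regular parameter, $\eta_S$ is a submersion onto a $d_S$-dimensional manifold, and a stable trap is a nondegenerate local maximum on that manifold. By the implicit function theorem, the positive tables with a stable trap form an open cone. If this cone is nonempty, it contains samples. Moreover, i.i.d. data from a distribution in the cone almost surely have a stable trap at all large sample sizes.

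## 3. Analytic Classifiers and Logistic Regression

### 3.1. The Smallest Logistic Model

Let $W$ be the linear span of all log-odds functions $x\mapsto\ln\big(P(y\mid x,\theta)/P(y'\mid x,\theta)\big)$, and let $W_S$ consist of their restrictions to $S$. Put $r:=\dim W$ and $r_S:=\dim W_S$. If $r$ is finite, a basis of $W$ provides the covariates of the smallest logistic regression model that contains the classifier. That model has dimension $(K-1)r$. If $r$ is infinite, no logistic regression model contains the classifier. Always

$$d_S\le (K-1)r_S,\qquad d\le (K-1)r.$$

**Definition 3.** An analytic classifier is *locally logistic* if $d=(K-1)r$.

By the submersion theorem and Sard's theorem, this holds exactly when the classifier lies in a logistic regression model and contains a nonempty open subset of it.

**Lemma 1.** If $d_S=(K-1)r_S$, then for every count table on $S$, every regular stationary point is a global maximum.

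*Proof.* At a regular parameter, $\eta_S$ is a submersion into the linear space $W_S^{K-1}$. A regular stationary point therefore maps to a stationary point of a concave function on that space. □

### 3.2. A Poisson Representation

We remove the denominator of (1) by the multinomial-Poisson transformation (see Baker, 1994). Fix $S$, and let $\mathcal Z$ be the set of tables

$$z_{xy}=a_x+b_y+s_y(x,\omega),\qquad a\in\mathbb R^S.$$

With exponentials taken entrywise, define

$$L_n(z):=\langle n,z\rangle-\sum_{x,y}e^{z_{xy}}.$$

If $m_x$ and $n_x$ denote the row sums of $e^z$ and $n$, then

$$L_n(z)=CLL(n;\theta)+\sum_x(n_x\ln m_x-m_x). \tag{2}$$

For fixed $\theta$, the $m_x$ are arbitrary positive numbers. Hence the stationary points, local maxima and global maxima of $CLL$ correspond to those of $L_n$, with $m_x=n_x$.

Let $E$ be the space of additive tables $(a_x+b_y)$. Near a regular parameter, the map $\omega\mapsto s(\omega)+E$ has constant rank. A small neighborhood in $\omega$, together with all values of $a$ and $b$, therefore maps onto an analytic submanifold $M\subseteq\mathcal Z$ of dimension $|S|+d_S$. We call $M$ a *patch*. It is invariant under translation by $E$, so its tangent spaces $T_z$ contain $E$. A point $z\in M$ is stationary for $L_n$ exactly when the *residual* $c=n-e^z$ is orthogonal to $T_z$.

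## 4. Theoretical Results

### 4.1. Stationary Points and Traps

A saddle point is usually much easier to exhibit than a spurious local maximum. Our first theorem turns one into the other. It does not assume symmetry.

**Theorem 1.** Fix an analytic classifier and a design $S$. If no sample on $S$ has a stable trap, then for every count table on $S$, every regular stationary point is a global maximum.

We need a localized version, which is the technical core of the paper and is proved in the Appendix.

**Proposition 1.** Fix an analytic classifier and a design. Let $\mathcal N$ be a convex open set of positive tables, none of which has a stable trap. Let $z$ be a point of a patch, let $c\perp T_z$, and suppose that $e^z$ and $n=e^z+c$ belong to $\mathcal N$. Then $z$ maximizes $L_n$ over $\mathcal Z$.

*Proof (of Theorem 1).* By Section 2.2, no positive table has a stable trap, so we may take $\mathcal N$ to be the set of all positive tables. A regular stationary point for $n$ gives a point $z$ of a patch with $c=n-e^z\perp T_z$. For $0\le t<1$, the table $e^z+tc$ is positive, so $z$ maximizes $L_{e^z+tc}$. Let $t\to1$ and use (2). □

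### 4.2. Main Result

A *product table* is one of the form $e^z$ with $z\in E$. After normalization, it is a distribution under which the class is independent of the input. Every symmetric classifier fits it exactly.

**Theorem 2.** Fix a symmetric analytic classifier and a design $S$.

(i) If $d_S=(K-1)r_S$, no count table on $S$ has a trap.

(ii) If $d_S<(K-1)r_S$, every neighborhood of every product table contains a table with a stable trap. In particular, some sample on $S$ has a stable trap.

*Proof.* Part (i) is Lemma 1. For (ii), fix $z_0\in E$. Suppose that the open ball $\mathcal N$ of radius $2\rho$ around $e^{z_0}$ consists of positive tables without stable traps. We show that $d_S\ge(K-1)r_S$.

For *every* $(\psi,\alpha)$, the table $z_0$ is obtained by setting $\alpha_1=\dots=\alpha_K=\alpha$ and choosing $a$ and $b$ suitably. Regular parameters are dense, so there are points $z_j\to z_0$, each lying in a patch. After passing to a subsequence, their tangent spaces converge to a space $T$ of dimension $|S|+d_S$.

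Let $c\perp T$ with $\|c\|\le\rho$, and let $c_j$ be its projection onto $T_{z_j}^\perp$. Then $c_j\to c$. For large $j$, Proposition 1 shows that $z_j$ maximizes $L_{e^{z_j}+c_j}$ over $\mathcal Z$. Taking limits, $z_0$ maximizes $L_{e^{z_0}+c}$ over $\mathcal Z$. The gradient of this function at $z_0$ is $c$, so $c$ is orthogonal to the velocity of every differentiable curve in $\mathcal Z$ through $z_0$. As $c$ was arbitrary, $T$ contains all such velocities.

Varying $a$ and $b$ gives $E\subseteq T$. Next represent $z_0$ using any $(\psi,\alpha)$, and vary a single $\alpha_y$. This shows that $T$ contains each table whose column $y$ is a partial derivative of $f(\cdot,\psi,\alpha)$ with respect to $\alpha$ and whose other columns vanish.

The space $W_S$ is spanned by the constants and the differences $f(\cdot,\psi,\alpha)-f(\cdot,\psi,\alpha')$. Since $\mathcal A$ is connected, these differences lie in the span of the partial derivatives. Thus $T$ contains all tables with columns in $W_S$, and also all tables with identical columns. These two spaces have dimensions $Kr_S$ and $|S|$, and their intersection has dimension $r_S$. Therefore

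$$|S|+d_S=\dim T\ge |S|+(K-1)r_S. \qquad\square$$

**Corollary 1.** A symmetric analytic classifier has no trap for any sample if and only if it is locally logistic. If it is not locally logistic, some sample with at most $d+1$ distinct inputs has a stable trap.

*Proof.* Suppose $d=(K-1)r$. The log-odds map into $W^{K-1}$ is then a submersion somewhere. Composing it with restriction gives $d_S=(K-1)r_S$ for all $S$, and Theorem 2(i) applies.

Suppose $d<(K-1)r$. Choose $d$ log-odds coordinates whose differentials are independent at some parameter. Their inputs form a design $S$ with $|S|\le d$ and $d_S=d$. If $(K-1)r_S>d$, apply Theorem 2(ii). Otherwise $r_S<r$, so some nonzero function in $W$ vanishes on $S$. Adding an input where it does not vanish increases $r_S$ and leaves $d_S=d$, and Theorem 2(ii) applies to the larger design. □

Naive Bayes, tree-augmented naive Bayes and the other perfect networks of Roos et al. (2005) are locally logistic. The next examples are not.

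**Example 2.** Model each class by a univariate Gaussian mixture with a fixed number of components, at least two, and with free weights, means and variances. Compare $\frac12N(0,1)+\frac12N(\mu,1)$ with $N(0,1)$. This shows that $W$ contains $\ln(1+e^{\mu x-\mu^2/2})$ for every $\mu>0$. The derivative of this function has complex poles with real part $\mu/2$, so these functions are linearly independent and $r=\infty$. Traps therefore exist for every number of classes and components. ◇

**Example 3.** Consider a fully connected softmax network on $\mathbb R^p$ with biases and at least one hidden layer of tanh units. Its depth and widths are arbitrary. On any design $S$, a chain of single units approximates a threshold function along a direction that separates the points of $S$. These threshold functions and the constants span $\mathbb R^S$, so $r_S=|S|$. Hence some sample on $S$ has a trap exactly when $d_S<(K-1)|S|$. In particular, this is so on *every* design for which $(K-1)|S|$ exceeds the number of parameters. ◇

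### 4.3. A Characterization of Exponential Families

Let $q(x\mid\alpha)$ be a family of positive densities, analytic in $\alpha$, where $\alpha$ ranges over a connected open subset of $\mathbb R^k$ and $k\ge1$. Call the family *nondegenerate* if, at every $\alpha$, the constant function and the $k$ partial derivatives of $\ln q$ are linearly independent functions of $x$. It is an *exponential family with $j$ statistics* if

$$q(x\mid\alpha)=h(x)\exp\Big(\beta_0(\alpha)+\sum_{i=1}^j\beta_i(\alpha)t_i(x)\Big). \tag{3}$$

The next theorem concerns all local maxima, whether regular or not.

**Theorem 3.** Let $q$ be a nondegenerate analytic $k$-parameter family. Consider the $K$-class classifier $P(x,y)=\pi_y\,q(x\mid\alpha_y)$ with free class probabilities.

(i) If no sample has a spurious local maximum, then (3) holds with $j\le k+\lfloor k/(K-1)\rfloor$.

(ii) If $K\ge k+2$, then no sample has a spurious local maximum if and only if (3) holds with $j=k$.

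(iii) For every $k$, there is such a family for which the equivalence in (ii) fails whenever $2\le K\le k+1$.

*Proof.* We have $d\le Kk+K-1$. Under the hypothesis of (i), Corollary 1 gives $r-1\le Kk/(K-1)$. Choose a basis $1,t_1,\dots,t_{r-1}$ of $W$ and fix $\alpha_0$. Expanding $\ln q(\cdot\mid\alpha)-\ln q(\cdot\mid\alpha_0)\in W$ in this basis proves (i), and with it the necessity in (ii).

Conversely, suppose (3) holds with $j=k$. By nondegeneracy, $1,t_1,\dots,t_k$ is a basis of $W$, and $(\beta_1,\dots,\beta_k)$ has an invertible Jacobian everywhere. The log-odds map into $W^{K-1}$ is therefore a submersion at every parameter. By concavity, every local maximum is global. Example 4 proves (iii). □

**Example 4.** Take naive Bayes with a single feature that has $k+1$ values and is missing with probability $1/2$, independently of everything else. Thus $\mathcal X=\{*,1,\dots,k+1\}$, and the family consists of the positive distributions with $\sum_x\sigma_xq(x)=0$, where $\sigma=(1,-1,\dots,-1)$. It is nondegenerate. The logarithms of the positive probability vectors on $k+1$ values lie in no affine hyperplane, so $r=k+2$ and (3) fails for $j=k$.

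We show that there are no spurious local maxima when $K\le k+1$. The vectors $e^{b_y}q(\cdot\mid\alpha_y)$ range independently over the positive part of $\sigma^\perp$. If some input is unobserved, restriction to the observed inputs is an open map on $\sigma^\perp$, and concavity gives the claim.

Suppose all inputs are observed. Put $m=e^z$ and $v_x=\sigma_xe^{-a_x}$. The parameters $(a,\theta)$ correspond homeomorphically to pairs $(v,m)$ in which $v$ has the signs of $\sigma$, the table $m$ is positive, and $v^{\mathsf T}m=0$. At a local maximum of $L_n$, varying each column of $m$ gives multipliers $\mu_y$ with

$$n_{xy}/m_{xy}-1=v_x\mu_y. \tag{4}$$

The row sums of $n$ and $m$ agree, so $m\mu=0$. If $\mu\ne0$, then $m$ has rank at most $K-1\le k$, and its left null space has dimension at least two. That space contains a vector $v'$ close to $v$ and not proportional to it. The pair $(v',m)$ has the same likelihood, so it is also a local maximum. The nonzero matrix (4) then also has the form $v'_x\mu'_y$, which is impossible. Hence $\mu=0$, so $m=n$ and the maximum is global. ◇

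## 5. Technical Issues

### 5.1. Non-Regular Parameters

In Corollary 1, "locally logistic" cannot be replaced by equality with a logistic regression model. Restricting an exponential family to a small open set of parameters creates no spurious maxima.

The corollary also leaves open whether a locally logistic classifier has spurious maxima at non-regular parameters. For instance, the binary network $X_0\to X_2\leftarrow X_1$ studied by Roos et al. (2005) has $d=r=4$. Any spurious maxima it has are non-regular, and our results do not detect them.

### 5.2. Continuous Features

Our samples contain repeated inputs with different labels. This can be avoided when $\mathcal X$ is an open subset of $\mathbb R^p$ and the scores are jointly analytic in $(x,\omega)$. The design in Corollary 1 has $d_S=d$, so no further input raises the rank. Near the trap, every $P(y\mid x,\theta)$ is therefore an analytic function of $x$ and of the same $d$ local coordinates. By the implicit function theorem, a spurious local maximum persists when the sample points are moved slightly and independently. This gives an open set of samples whose inputs are all distinct.

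### 5.3. Different Models for Different Classes

With two classes, symmetry is unnecessary if we allow logistic regression with a fixed offset.

**Theorem 4.** Fix an analytic classifier with $K=2$ and a design $S$. No sample on $S$ has a trap if and only if the image of $\eta_S$ lies in an affine space of dimension $d_S$.

The proof is in the Appendix. There we also give a three-class analytic classifier, not symmetric, that has no spurious local maxima although it is curved in this sense (Example 5).

### 5.4. The Intercepts and the Loss Function

Theorem 1 needs free intercepts. Take one input and three classes, and let the model be the closed curve $p_1p_2p_3=1/30$. The vectors $\ln p$ form a strictly convex curve in a plane. The log-likelihood is linear in $\ln p$, so it is either constant or has exactly one local maximum and one local minimum. There are non-global stationary points but no spurious maxima.

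The loss function matters too. A linear network whose hidden layer has fewer than $\min(p,K-1)$ units, with $p$ the input dimension, is not locally logistic. By Corollary 1 it has traps. Under squared loss, the same network has regular saddle points but no spurious local minima (Baldi and Hornik, 1989; Trager et al., 2020). The squared-loss analogues of Theorems 1 and 2 therefore fail.

## 6. Conclusions

For analytic classifiers with free intercepts that model all classes alike, reduction to logistic regression is necessary, in its local form, for a conditional likelihood without spurious maxima. At regular parameters it is also sufficient, and the criterion is a comparison of two dimensions. For a nondegenerate $k$-parameter generative family with at least $k+2$ classes, the classifiers without spurious maxima are exactly those built from exponential families with $k$ statistics.

These results assert the existence of open sets of data with traps. They do not bound the likelihood lost at a trap, or the probability that a given algorithm ends there. Both questions remain open, as does a general description of the non-regular local maxima of locally logistic classifiers.

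## Appendix: Proofs

We use two classical results.

**Ax's theorem** (Ax, 1971). If $w_1,\dots,w_j\in t\,\mathbb C[[t]]$, with $j\ge1$, are linearly independent over $\mathbb Q$, then the field $\mathbb C(w_1,\dots,w_j,e^{w_1},\dots,e^{w_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.

**Rellich's theorem** (see Kato, 1976, Section II.6). A real symmetric matrix that depends analytically on $t\in\mathbb R$ has eigenvalues and a corresponding orthonormal basis of eigenvectors that are analytic on all of $\mathbb R$.

### Proof of Proposition 1

*Idea of the proof.* Shrink the residual of a saddle point until the point just becomes a maximum. If there are no traps, this produces a whole curve of global maxima lying in a plane. This step adapts the argument that gives curvature spheres of taut submanifolds (Cecil and Ryan, 1985; Pinkall, 1986). Ax's theorem then forces rational relations between the rows of the curve's velocity. Such relations cannot survive when the weight of one row tends to infinity.

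Fix $\mathcal N$ and a patch $M$. In a chart $\xi\mapsto z(\xi)$ of $M$, we identify tangent vectors with their coordinates. For $c\perp T_z$, the Hessian of $L_{e^z+c}$ at $z$ is $H=Q_c-g_z$, where

$$Q_c(u,v):=\langle c,D^2z(u,v)\rangle,\qquad g_z(u,v):=\sum_{x,y}e^{z_{xy}}u_{xy}v_{xy}.$$

The form $Q_c$ does not depend on the chart. Since $M$ is invariant under $E$, the form $Q_c$ vanishes when an argument lies in $E$, and it is unchanged when $z$ is translated by an element of $E$.

Let $\lambda(z,c)\ge0$ be the largest eigenvalue of $Q_c$ relative to the positive definite form $g_z$. Then $\lambda(z,tc)=t\lambda(z,c)$ for $t\ge0$, and $H$ is negative definite exactly when $\lambda<1$. Call $(z,c)$ *admissible* if $e^z$ and $e^z+c$ lie in $\mathcal N$.

**Lemma 2.** If $(z,c)$ is admissible and $\lambda(z,c)\le1$, then $z$ maximizes $L_{e^z+c}$ over $\mathcal Z$.

*Proof.* For $0\le t<1$, the table $e^z+tc$ lies in $\mathcal N$, and $z$ is a nondegenerate local maximum of $L_{e^z+tc}$ on $M$. If this maximum were not global, (2) would give a stable trap. Now let $t\to1$. □

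It remains to show that no admissible pair has $\lambda>1$. Let $C$ be the analytic manifold of pairs $(z,c)$ with $z\in M$ and $c\perp T_z$. Its dimension is $K|S|$.

**Lemma 3.** Suppose some admissible pair has $\lambda>1$. Then there is an open set $O\subseteq C$ on which the eigenvalue $\lambda$ has constant multiplicity, such that $\Sigma:=O\cap\{\lambda=1\}$ is nonempty and has the following property. For each $(z,c)\in\Sigma$ and each nonzero $u\in\ker H$, there is an analytic curve $z(t)$ with $z(0)=z$ and $z'(0)=u$ that lies in an affine plane and along which the row sums of $e^{z(t)}$ are constant.

*Proof.* The set of pairs for which $\lambda>0$ and $(z,c/\lambda)$ is admissible is open. It is nonempty because $\mathcal N$ is convex. Choose a point in this set where the multiplicity $\ell$ of $\lambda$ is smallest, and rescale $c$ so that $\lambda=1$. Multiplicity is upper semicontinuous, so it equals $\ell$ on a neighborhood $O$ within the set. On $O$, the eigenvalue $\lambda$ and its eigenspace vary analytically. Homogeneity in $c$ gives $d\lambda\neq0$, so $\Sigma$ is an analytic hypersurface in $C$.

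Write the points of $C$ as $(z,n)$ with $n=e^z+c$, and let $\Pi(z,n)=n$. In a chart, $C$ is defined by $\nabla_\xi L_n=0$. Its tangent vectors are the solutions of

$$H\dot\xi+(Dz)^{\mathsf T}\dot n=0.$$

Hence $\ker d\Pi=\ker H\times\{0\}$, which has dimension $\ell$ at points of $\Sigma$.

We claim that this kernel is tangent to $\Sigma$. Fix a point of $\Sigma$ and a nonzero $u\in\ker H$. By Lemma 2, the function $t\mapsto L_n(z(\xi+tu))$ has a maximum at $0$. Its second derivative vanishes there, and therefore so does its third. Take a curve in $C$ with velocity $(u,0)$, and let $H_t$, $g_t$ and $\lambda_t$ be the corresponding quantities along it. Since $\dot n=0$,

$$\dot H_0(u,u)=D_\xi^3L_n(u,u,u)=0.$$

Choose eigenvectors $u_t$ for $\lambda_t$, differentiable in $t$, with $u_0=u$. Differentiate $H_t(u_t,u_t)=(\lambda_t-1)g_t(u_t,u_t)$ at $0$. Since $H_0(u,\cdot)=0$, we obtain $\dot\lambda_0=0$. This proves the claim.

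Thus $\Pi|_\Sigma$ has constant rank $K|S|-1-\ell$. Near any point of $\Sigma$, it is a submersion with connected fibers onto an analytic submanifold $\Phi$ of codimension $\ell+1$ in the space of tables. The fiber over $n$ is $Z\times\{n\}$, where $Z\subseteq M$ has dimension $\ell$ and tangent space $\ker H$.

Consider the value function $F(z,n)=L_n(z)$ on this part of $\Sigma$. By stationarity, $dF=\langle z,dn\rangle$. So $F$ is constant on fibers, and $F=\bar F\circ\Pi$ for an analytic function $\bar F$ on $\Phi$. It follows that

$$\langle z,\dot n\rangle=d\bar F_n(\dot n)\qquad\text{for all }z\in Z\text{ and }\dot n\in T_n\Phi .$$

The right side does not depend on $z$. Hence $Z$ is a hypersurface in an affine space of dimension $\ell+1$. In that space, take the plane through $z$ spanned by $u$ and a vector transverse to $Z$. It meets $Z$ transversally, in an analytic curve tangent to $u$. At every point $z'$ of this curve, $n-e^{z'}$ is orthogonal to $E$, so $e^{z'}$ has the same row sums as $n$. □

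Below, $u_x$ denotes row $x$ of a table $u$.

**Lemma 4.** Let $z(t)$ be an analytic curve of tables that lies in an affine plane, and suppose the row sums of $e^{z(t)}$ are constant. Let $u=z'(0)$. If $u_x\ne0$, then every entry of $u$ is a rational linear combination of the entries of $u_x$.

*Proof.* Regard the entries of $\zeta(t)=z(t)-z(0)$ as power series. Choose a $\mathbb Q$-basis $w_1,\dots,w_j$ of their rational span such that $w_1,\dots,w_i$ is a basis for the rational span of row $x$. Here $i\ge1$. After dividing the basis by an integer, we may assume that every entry of $\zeta$ is an integer combination of it. Every entry of $e^{z(t)}$ is then a positive multiple of a Laurent monomial in $e^{w_1},\dots,e^{w_j}$.

The curve is planar, so $\mathbb C(w_1,\dots,w_j)$ has transcendence degree at most two. By Ax's theorem,

$$\operatorname{trdeg}\ \mathbb C(e^{w_1},\dots,e^{w_j})\ \ge\ j-1. \tag{5}$$

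The constancy of the sum of row $x$ is a Laurent polynomial relation among $e^{w_1},\dots,e^{w_i}$. It is nontrivial, because some monomial is nonconstant and positive coefficients cannot cancel. So $\mathbb F=\mathbb C(e^{w_1},\dots,e^{w_i})$ has transcendence degree at most $i-1$.

Suppose $j>i$. Then some row contains an entry that involves one of $w_{i+1},\dots,w_j$. The constancy of that row's sum is a Laurent polynomial relation among $e^{w_{i+1}},\dots,e^{w_j}$ over $\mathbb F$. The coefficient of some nonconstant monomial is a nonempty sum of functions that are positive at $t=0$, so this relation is also nontrivial. The transcendence degree in (5) is then at most $(i-1)+(j-i-1)=j-2$, a contradiction.

Hence $j=i$. Every entry of $\zeta$ is a rational combination of the entries of row $x$, and differentiating at $0$ proves the lemma. □

*Completion of the proof.* Suppose some admissible pair has $\lambda>1$, and take $(z,c)\in\Sigma$ from Lemma 3. Choose a row $x$ on which some element of $\ker H$ is nonzero. Let $z_t$ be obtained from $z$ by adding $t$ to every entry of row $x$. This is a translation by an element of $E$. Therefore $z_t\in M$ for all real $t$, and neither the tangent space nor $Q_c$ depends on $t$.

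Let $G_t$ and $Q$ be the matrices of $g_{z_t}$ and $Q_c$ in a fixed basis. Apply Rellich's theorem to $G_t^{-1/2}QG_t^{-1/2}$. This gives eigenvalues and a basis of eigenvectors of $Q_c$ relative to $g_{z_t}$, all analytic on $\mathbb R$.

Exactly $\ell$ of these eigenvalues equal $1$ at $t=0$. Since the multiplicity is constant on $O$, they all equal $\lambda(z_t,c)$ for small $t$. Their eigenvectors span $\ker H$ at $t=0$. One of them, $u(t)$, therefore has $u(0)_x\ne0$. Let $\mu(t)$ be its eigenvalue.

For small $t$, the pair $(z_t,c/\mu(t))$ lies in $\Sigma$, the vector $u(t)$ lies in the kernel of its Hessian, and $u(t)_x\ne0$. By Lemmas 3 and 4, there is a rational matrix $R_t$ with $u(t)=R_t\,u(t)_x$. There are only countably many rational matrices, so a single $R$ serves for uncountably many $t$. By the identity theorem, $u(t)=R\,u(t)_x$ for all real $t$. Thus

$$\|u(t)\|\le\|R\|\,\|u(t)_x\|\qquad\text{for all }t. \tag{6}$$

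The indicator of column $y$ lies in $E$. Testing the eigenvector equation against it gives

$$0=\mu(t)\Big(e^te^{z_{xy}}u(t)_{xy}+\sum_{x'\ne x}e^{z_{x'y}}u(t)_{x'y}\Big).$$

Both factors are analytic and $\mu(0)=1$, so the second factor vanishes identically. Hence $\|u(t)_x\|\le Be^{-t}\|u(t)\|$ for a constant $B$. Since $u(t)\ne0$, this contradicts (6) for large $t$. Every admissible pair therefore has $\lambda\le1$, and Lemma 2 proves Proposition 1. □

### Proof of Theorem 4

Sufficiency follows as in Lemma 1. For necessity, suppose no sample on $S$ has a trap, and fix a regular $\theta$. Write $\eta_x$ for the log-odds, put $p_x=P(1\mid x,\theta)$, and let $V\subseteq\mathbb R^S$ be the image of $d\eta_S$. For a direction $u$ in parameter space, write $\dot\eta_x(u)$ for the derivative of $\eta_x$ along $u$. Let $\gamma\in V^\perp$ be nonzero with minimal support, and put $Q=\sum_x\gamma_xD^2\eta_x$. Since $V$ contains the constants, $\gamma$ has entries of both signs.

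For numbers $w_x>\max\{\gamma_x/(1-p_x),\,-\gamma_x/p_x\}$, the table

$$n_{x1}=w_xp_x+\gamma_x,\qquad n_{x2}=w_x(1-p_x)-\gamma_x$$

is positive, and $\theta$ is stationary for it. By Theorem 1, its Hessian $Q-\sum_xw_xp_x(1-p_x)\dot\eta_x^2$ is negative semidefinite. Letting each $w_x$ decrease to its bound gives

$$Q(u,u)\le\sum_{\gamma_x>0}|\gamma_x|\,p_x\,\dot\eta_x(u)^2+\sum_{\gamma_x<0}|\gamma_x|(1-p_x)\,\dot\eta_x(u)^2 .$$

Changing the intercept leaves $V$, $Q$ and $\dot\eta_x$ unchanged, while it can send all $p_x$ to $0$ or all to $1$. Taking both limits, for $\gamma$ and for $-\gamma$, yields

$$|Q(u,u)|\le\min\Big\{\sum_{\gamma_x>0}|\gamma_x|\,\dot\eta_x(u)^2,\ \sum_{\gamma_x<0}|\gamma_x|\,\dot\eta_x(u)^2\Big\}. \tag{7}$$

Suppose $\dot\eta(u)$ vanishes on the positive support of $\gamma$, or on its negative support. By (7), $Q(v+tu,v+tu)$ is then bounded in $t$ for every $v$, so $u\in\ker Q$. The intercept direction also lies in $\ker Q$.

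These directions span the parameter space. Given $u$, subtract a multiple of the intercept direction so that $\sum_{\gamma_x>0}\gamma_x\dot\eta_x(u)=0$. By minimality, the restriction of $V$ to the support of $\gamma$ is the whole hyperplane $\gamma^\perp$. There is therefore a $u'$ such that $\dot\eta(u')$ equals $\dot\eta(u)$ on the positive support and vanishes on the negative support. Both $u'$ and $u-u'$ lie in $\ker Q$. Hence $Q=0$.

Vectors of minimal support span $V^\perp$, so at every regular parameter all second derivatives of $\eta_S$ lie in $V$. The space $V$ is therefore locally constant, and near $\theta$ the image of $\eta_S$ lies in $\eta_S(\theta)+V$. By analyticity, so does the whole image. □

**Example 5.** Let $\mathcal X=\{1,2,3\}$ and $K=3$. Let $c_0$ be the table with diagonal entries $2$ and off-diagonal entries $-1$, so that $c_0\perp E$ and $\|c_0\|^2=18$. In (1), take the score table

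$$s(\tau)=\tau+\varepsilon\|\tau\|^2c_0,$$

where $\tau$ ranges over the open unit ball of the three-dimensional space orthogonal to $E$ and $c_0$. For $\varepsilon>0$, this classifier has dimension five, while its log-odds span an affine space of dimension six. We show that for small $\varepsilon$, every stationary point is a global maximum.

The set $\mathcal Z$ is a hypersurface with normal $\nu=c_0-36\varepsilon\tau$. For $\varepsilon\le1/72$, all entries of $\nu$ are nonzero, and its off-diagonal entries are at most $-1/2$. On a design with fewer than three inputs, the tangent hyperplane projects onto all tables, and concavity gives the claim.

On the full design, a stationary point satisfies $n=m+\mu\nu$ for some real $\mu$, where $m=e^z$. For $z'\in\mathcal Z$ with parameter $\tau'$, put $\delta=z'-z$. Then

$$L_n(z')-L_n(z)=18\varepsilon\mu\|\tau'-\tau\|^2-\sum_{x,y}m_{xy}\big(e^{\delta_{xy}}-1-\delta_{xy}\big). \tag{8}$$

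This is nonpositive if $\mu\le0$, so let $\mu>0$. Below, the $\kappa_i$ are positive constants independent of $\varepsilon$.

Since $n\ge0$, the off-diagonal entries of $m$ are at least $\mu/2$. The entries of $s$ are bounded by $2$ in absolute value, so $m_{ii}m_{jj}\ge e^{-8}m_{ij}m_{ji}$. At least eight cells therefore have $m_{xy}\ge\kappa_1\mu$.

Restriction to any eight cells is injective on $c_0^\perp$. The component of $\delta$ in $c_0^\perp$ has norm at least $\|\tau'-\tau\|$, and its component along $c_0$ has norm at most $2\sqrt{18}\,\varepsilon\|\tau'-\tau\|$. For small $\varepsilon$, the norm of $\delta$ on those eight cells is thus at least $\kappa_2\|\tau'-\tau\|$.

Finally, $e^t-1-t\ge\min(t^2,1)/3$ and $\|\tau'-\tau\|\le2$. The sum in (8) is therefore at least $\kappa_3\mu\|\tau'-\tau\|^2$, and (8) is nonpositive once $18\varepsilon\le\kappa_3$. ◇

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics, 93*, 252–268.

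Baker, S. G. (1994). The multinomial-Poisson transformation. *The Statistician, 43*, 495–504.

Baldi, P., & Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks, 2*, 53–58.

Cecil, T. E., & Ryan, P. J. (1985). *Tight and Taut Immersions of Manifolds.* Boston, MA: Pitman.

Christof, C. (2021). On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. *Journal of Machine Learning Research, 22*. arXiv:2011.03293.

Demidenko, E. (2000). Is this the least squares estimate? *Biometrika, 87*, 437–452.

Ding, T., Li, D., & Sun, R. (2019). Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.

Kato, T. (1976). *Perturbation Theory for Linear Operators* (2nd ed.). Berlin: Springer.

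Pinkall, U. (1986). Curvature properties of taut submanifolds. *Geometriae Dedicata, 20*, 79–83.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning, 59*, 267–296.

Sablica, L., Hornik, K., & Rusch, T. (2026). Tail variation and separation in reference-ratio categorical regression. arXiv:2611.37425.

Trager, M., Kohn, K., & Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. In *International Conference on Learning Representations*. arXiv:1910.01671.

Wettig, H., Grünwald, P., Roos, T., Myllymäki, P., & Tirri, H. (2003). When discriminative learning of Bayesian network parameters is easy. In *Proceedings of the Eighteenth International Joint Conference on Artificial Intelligence* (pp. 491–496). San Francisco, CA: Morgan Kaufmann.
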